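# A sharp Jung-type inequality for the Euclidean κ-centrum location problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Euclidean κ-centrum problem asks for a point of $\mathbb R^n$ that minimizes the sum of the κ largest weighted distances to $m$ given facilities. We ask how much of the optimal value is already forced by a few of these facilities. We prove that, whenever $\kappa+1\le s\le m$, some $s$ facilities form an instance whose optimal value is at least $\sqrt{1-1/s}$ times that of the whole problem. The factor depends neither on κ nor on the weights, and for every κ it is the best possible factor independent of $m$ and $n$. In particular, $\kappa+1$ facilities determine the optimal value within a factor $1+1/(2\kappa)$. The result remains true, and sharp, for every symmetric norm of the κ largest weighted distances. The proof combines an inversion centered at an optimal location with a sharp sparse form of the triangle inequality.

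*Keywords:* Euclidean κ-centrum problem; Jung's inequality; Core-set; Ordered median problem; Inversion

## 1. Introduction

Let $a_1,\ldots,a_m\in\mathbb R^n$ be existing facilities with weights $\omega_1,\ldots,\omega_m>0$. Put $M=\{1,\ldots,m\}$ and

$$f_i(x)=\omega_i\|x-a_i\|,\qquad i\in M.$$

For $S\subseteq M$, let $f^S_{[l]}(x)$ be the $l$th largest of the numbers $f_i(x)$, $i\in S$, with $f^S_{[l]}=0$ if $l>|S|$. Given coefficients $\alpha_1\ge\cdots\ge\alpha_\kappa\ge0$ with $\alpha_1>0$, we consider

$$V(S):=\min_{x\in\mathbb R^n}\Phi^S(x),\qquad \Phi^S(x):=\sum_{l=1}^{\kappa}\alpha_l f^S_{[l]}(x). \tag{1}$$

For $S=M$ and $\alpha_1=\cdots=\alpha_\kappa=1$, this is the single-facility Euclidean κ-centrum problem. General coefficients give the convex ordered median problem [11].

The κ-centrum criterion goes back to Slater [16]. Pan and Chen [13] designed a smoothing method and a merit function method for the weighted Euclidean problem in large dimension. In many of their test problems $n$ exceeds $m$. In this range, arguments of Helly type give no reduction of the data, and deleting any one facility may lower the optimal value. It is then natural to ask for an approximate reduction: if every $s$ of the facilities can be served at cost 1, at what cost can all of them be served?

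For $\kappa=1$ and equal weights the answer is classical. Jung's theorem [8] for $s=2$, and Henk's generalization [6] for larger $s$, give the best dimension-free bound

$$J_s:=\sqrt{\frac{s}{s-1}}.$$

Following Brandenberg and König [3], call $S$ an *ε-core-set* if $V(M)\le(1+\varepsilon)V(S)$. They deduced from Henk's inequality that $\lceil 1/(2\varepsilon+\varepsilon^2)\rceil+1$ is the optimal dimension-free size of an ε-core-set in this case; see also [9]. Bădoiu and Clarkson [2] found the optimal size for a stronger notion, in which the subset must also supply a good center. For the weighted 1-center problem, Kumar and Yıldırım [10] constructed core-sets whose size depends on ε and on the ratio of the extreme weights. For general κ, Braverman et al. [4] constructed summaries that preserve the cost of every location. These summaries carry new multiplicities, and their size bound is exponential in $n$. We know of no published counterpart of the Jung–Henk bound for any $\kappa\ge2$.

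The aim of this paper is to show that the same constant is the answer for all κ, all coefficients $\alpha_l$ and all weights:

$$V(M)\le J_s\max_{|S|=s}V(S)\qquad\text{whenever }\kappa+1\le s\le m. \tag{2}$$

The constant cannot be lowered uniformly in $m$ and $n$, and (2) can fail for $s=\kappa$. Consequently, ε-core-sets of size at most $\max\{\kappa,\lceil1/(2\varepsilon+\varepsilon^2)\rceil\}+1$ always exist. Thus κ and $1/\varepsilon$ enter through a maximum rather than a product or a sum. These statements concern the optimal value. We do not claim that a minimizer of $\Phi^S$ is a good location for the whole problem.

For $\kappa=1$, one can square the distances and sparsify the optimal multipliers by Maurey's sampling argument [15]. Related results on approximating one point by a sparse convex combination are in [1,14,17]. For $\kappa\ge2$ there are two obstacles. A sum of distances does not commute with squaring, and the multipliers have upper bounds, so a facility cannot be drawn repeatedly. We use an inversion to remove the weights from the facilities among which a choice has to be made. The problem then becomes one of bounding the distance to a barycenter from above, at all points of space simultaneously, by a sparse combination of distances with bounded coefficients. We solve it by maximizing a quadratic potential under exchanges and constructing an explicit dual certificate.

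Section 2 proves this sparse triangle inequality, and Section 3 rewrites the optimality conditions of (1) by inversion. In Section 4, we give an exchange algorithm that extracts the subset from an optimal solution and its multipliers, and we prove (2). Section 5 contains the extremal examples, and Section 6 some closing comments.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e_i$ is the $i$th coordinate vector and $\partial$ is the subdifferential. We set $\alpha_l=0$ for $l>\kappa$, and write $\sigma_l=\alpha_1+\cdots+\alpha_l$, $\sigma_0=0$ and $\sigma=\sigma_\kappa$. The sequence $(\sigma_l)$ is concave and equals σ for $l\ge\kappa$.

## 2. A sparse triangle inequality

Let $F$ be a finite index set, and let $g_i\in\mathbb R^n$ and $p_i\in[0,1]$ for $i\in F$. We assume that $k:=\sum_{i\in F}p_i$ is a positive integer and that $|F|\ge k+1$. The triangle inequality gives

$$\Big\|\sum_{i\in F}p_i(g_i-\xi)\Big\|\le\sum_{i\in F}p_i\|g_i-\xi\|\qquad\text{for all }\xi\in\mathbb R^n.$$

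We show that $k+1$ terms suffice on the right-hand side. The new coefficients are independent of ξ and at most 1, and their sum exceeds $k$ by less than $1/2$. The main step is the following lemma.

**Lemma 1.** *Let $u_j\in\mathbb R^d$ and $q_j\ge0$ be finitely many vectors and numbers with $\sum_jq_j=A+1$, where $A>0$. Put $R=\sum_jq_ju_j$, and suppose that*

$$\langle u_j,R\rangle\le\|u_j\|^2\qquad\text{for all }j. \tag{3}$$

*Then there are $\theta_j\in[0,1]$ such that*

$$\sum_jq_j\theta_j\le\sqrt{A(A+1)}\qquad\text{and}\qquad\sum_jq_j\theta_j\|u_j-\xi\|\ge A\|\xi\|\quad\text{for all }\xi\in\mathbb R^d. \tag{4}$$

**Proof.** Write $u_j=\|u_j\|v_j$ with unit vectors $v_j$, chosen arbitrarily when $u_j=0$. We first construct vectors $y_j$ satisfying

$$\sum_jq_j\|u_j\|y_j=0,\qquad \|y_j\|^2\le\langle y_j,v_j\rangle\le1,\qquad B:=\sum_jq_j\langle y_j,v_j\rangle\ge A. \tag{5}$$

If $R=0$, take $y_j=v_j$. Otherwise let $e=R/\|R\|$. Put $c_j=\max\{0,\langle v_j,e\rangle\}$ if $u_j\ne0$, and $c_j=0$ if $u_j=0$. By (3),

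$$c_j\|R\|\le\|u_j\|\qquad\text{for all }j. \tag{6}$$

Moreover,

$$D:=\sum_jq_j\|u_j\|c_j\ge\sum_jq_j\langle u_j,e\rangle=\|R\|,$$

so that $t:=\|R\|/D$ lies in $(0,1]$. Define

$$y_j=v_j-tc_je.$$

Then $\sum_jq_j\|u_j\|y_j=R-tDe=0$. Since $c_j\langle v_j,e\rangle=c_j^2$, we have

$$\|y_j\|^2=1-(2t-t^2)c_j^2\le1-tc_j^2=\langle y_j,v_j\rangle\le1.$$

Finally, (6) yields

$$B=A+1-t\sum_jq_jc_j^2\ge A+1-\frac{tD}{\|R\|}=A.$$

This proves (5).

Now put $\theta_j=(A/B)\|y_j\|\in[0,1]$. By the Cauchy–Schwarz inequality and (5),

$$\sum_jq_j\theta_j\le\frac AB\sqrt{(A+1)B}\le\sqrt{A(A+1)}.$$

The second inequality in (4) is trivial for $\xi=0$. For $\xi\neq0$, put $x=\xi/\|\xi\|^2$. Squaring both sides shows that

$$\|u_j-\xi\|=\|\xi\|\cdot\big\|v_j-\|u_j\|x\big\|.$$

Therefore

$$\sum_jq_j\theta_j\|u_j-\xi\|\ge\frac AB\|\xi\|\sum_jq_j\big\langle y_j,\,v_j-\|u_j\|x\big\rangle=A\|\xi\|,$$

where the equality follows from (5). □

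To obtain condition (3), we define for each $T\subseteq F$ with $|T|=k+1$

$$W(T)=\sum_{j\in T}g_j-\sum_{i\in F}p_ig_i,\qquad P(T)=\sum_{j\in T}\|g_j\|^2-\|W(T)\|^2. \tag{7}$$

The potential $P$ is suggested by the variance computation in Maurey's argument. An *exchange* replaces one $j\in T$ by one $i\in F\setminus T$. For $\delta\ge0$, we call $T$ *δ-stable* if no exchange increases $P$ by more than $2\delta^2$. Only $\delta=0$ is needed for (2). Positive δ will serve to bound the number of exchanges.

**Lemma 2.** *If $T$ is δ-stable, then there are $\mu_j\in[p_j,1]$, $j\in T$, such that $\sum_{j\in T}\mu_j\le\sqrt{k(k+1)}$ and*

$$\Big\|\sum_{i\in F}p_i(g_i-\xi)\Big\|\le\sum_{j\in T}\mu_j\big(\|g_j-\xi\|+\delta\big)\qquad\text{for all }\xi\in\mathbb R^n. \tag{8}$$

**Proof.** Let $A=\sum_{i\in F\setminus T}p_i$, so that $0\le A\le k$. If $A=0$, take $\mu_j=p_j$. Otherwise write $W=W(T)$ and put

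$$z=\frac1A\sum_{i\in F\setminus T}p_ig_i,\qquad u_j=g_j-z,\qquad q_j=1-p_j\quad(j\in T).$$

Then $\sum_{j\in T}q_j=(k+1)-(k-A)=A+1$ and $W=\sum_{j\in T}q_jg_j-Az$. Hence

$$R:=\sum_{j\in T}q_ju_j=W-z.$$

Replacing $j$ by $i$ changes $P$ by

$$\|g_i\|^2-\|g_j\|^2-2\langle W,g_i-g_j\rangle-\|g_i-g_j\|^2=-2\langle g_j-W,\,g_j-g_i\rangle.$$

Stability thus gives $\langle g_j-W,g_j-g_i\rangle\ge-\delta^2$ for all $j\in T$ and $i\in F\setminus T$. Averaging over $i$ with the coefficients $p_i/A$, we obtain

$$\langle u_j-R,u_j\rangle\ge-\delta^2\qquad(j\in T).$$

Consider the vectors $(u_j,\delta)$ and $(u_j,-\delta)$ in $\mathbb R^{n+1}$, each with coefficient $q_j/2$. Their weighted sum is $(R,0)$, so they satisfy (3). Apply Lemma 1, and let $\theta_j$ be the mean of the two numbers that it assigns to the index $j$. Evaluating (4) at $(\xi-z,0)$ gives

$$\sum_{j\in T}q_j\theta_j\le\sqrt{A(A+1)},\qquad A\|z-\xi\|\le\sum_{j\in T}q_j\theta_j\sqrt{\|g_j-\xi\|^2+\delta^2}. \tag{9}$$

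The square roots on the right are the hyperboloid approximation used in [5,13].

Set $\mu_j=p_j+q_j\theta_j\in[p_j,1]$. Then (8) follows from (9) and

$$\Big\|\sum_{i\in F}p_i(g_i-\xi)\Big\|\le\sum_{j\in T}p_j\|g_j-\xi\|+A\|z-\xi\|.$$

The function

$$\gamma(A):=\sqrt{A(A+1)}-A=\frac1{1+\sqrt{1+1/A}} \tag{10}$$

is increasing, so $\sum_{j\in T}\mu_j\le k+\gamma(A)\le k+\gamma(k)=\sqrt{k(k+1)}$. □

**Theorem 1.** *Let $F$, $g_i$, $p_i$ and $k$ be as above. There are $T\subseteq F$ with $|T|=k+1$ and $\mu_j\in[0,1]$ with $\sum_{j\in T}\mu_j\le\sqrt{k(k+1)}$ such that*

$$\Big\|\sum_{i\in F}p_i(g_i-\xi)\Big\|\le\sum_{j\in T}\mu_j\|g_j-\xi\|\qquad\text{for all }\xi\in\mathbb R^n. \tag{11}$$

*The number $\sqrt{k(k+1)}$ cannot be replaced by a smaller one depending only on $k$.*

**Proof.** A maximizer of $P$ is 0-stable, so Lemma 2 gives (11). For the last assertion, take $g_i=e_i\in\mathbb R^n$ and $p_i=k/n$ for $i=1,\ldots,n$. Given $T$, let $\xi=\sum_{j\in T}e_j$. The right-hand side of (11) equals $\sqrt k\sum_{j\in T}\mu_j$, and the left-hand side is at least $k(\sqrt{k+1}-n^{-1/2})$. Now let $n\to\infty$. □

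## 3. Reformulation by inversion

In this section and the next, we translate the facilities so that the origin minimizes $\Phi^M$. We write

$$r_i=f_i(0),\qquad w=f^M_{[\kappa]}(0),\qquad H=\{i\in M:r_i>w\},\qquad h=|H|\le\kappa-1.$$

We first record the standard optimality conditions in the form that we need.

**Lemma 3.** *There are numbers $\lambda_i\ge0$ and vectors $g_i\in-\partial f_i(0)$, $i\in M$, with the following properties:*

(i) *$\sum_i\lambda_ig_i=0$ and $\sum_i\lambda_ir_i=V(M)$;*

(ii) *$\sum_i\lambda_i=\sigma$, and $\sum_{i\in L}\lambda_i\le\sigma_{|L|}$ for every $L\subseteq M$;*

(iii) *$\lambda_i=0$ if $r_i<w$;*

(iv) *$\sum_{i\in H}\lambda_i=\sigma_h$, and $\lambda_i\ge\alpha_h$ for every $i\in H$.*

**Proof.** Put $\beta_l=\alpha_l-\alpha_{l+1}\ge0$ and $C_l=\{\eta\in[0,1]^m:\sum_i\eta_i=l\}$. The linear programming representation of the sum of the $l$ largest components [12,13] gives

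$$\Phi^M(x)=\sum_{l=1}^\kappa\beta_l\max_{\eta\in C_l}\sum_{i\in M}\eta_if_i(x).$$

Since $0\in\partial\Phi^M(0)$, the sum and chain rules for subdifferentials [7, Chapter VI] provide maximizers $\eta^l\in C_l$ of $\sum_i\eta_ir_i$ and vectors $g_i^l\in-\partial f_i(0)$ such that $\sum_l\beta_l\sum_i\eta^l_ig^l_i=0$. Let $\lambda=\sum_l\beta_l\eta^l$. By convexity of $\partial f_i(0)$, there are $g_i\in-\partial f_i(0)$ with $\lambda_ig_i=\sum_l\beta_l\eta_i^lg_i^l$. This proves (i). Property (ii) follows from $\eta^l\in C_l$ and the identity

$$\sum_{l=1}^\kappa\beta_l\min\{l,j\}=\sigma_j\qquad(j=0,1,2,\ldots). \tag{12}$$

If $\eta_j^l>0$ and $r_i>r_j$, then $\eta^l_i=1$, since otherwise moving mass from $j$ to $i$ would increase $\sum_i\eta^l_ir_i$. At least κ indices satisfy $r_i\ge w$. Thus $\eta_j^l>0$ and $r_j<w$ would force $\sum_i\eta_i^l>\kappa\ge l$, which is impossible. This proves (iii).

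By the same observation, either $\eta^l$ is supported in $H$ or it equals 1 throughout $H$. In both cases $\sum_{i\in H}\eta_i^l=\min\{l,h\}$, and (12) gives the first part of (iv). For $i\in H$ and $l\ge h$ we get $\eta_i^l=1$, whence $\lambda_i\ge\sum_{l\ge h}\beta_l=\alpha_h$. □

The next lemma is a weighted form of the classical formula for distances under inversion.

**Lemma 4.** *Let $x\ne0$ and $\xi=x/\|x\|^2$. Then*

$$\|x\|\,\|g_i-r_i\xi\|\le f_i(x)\quad(i\in M),\qquad V(M)=\|x\|\,\Big\|\sum_{i\in M}\lambda_i(g_i-r_i\xi)\Big\|. \tag{13}$$

**Proof.** If $a_i\ne0$, then $g_i=\omega_ia_i/\|a_i\|$. If $a_i=0$, then $r_i=0$ and $\|g_i\|\le\omega_i$. In both cases $\|g_i\|\le\omega_i$ and $r_ig_i=\omega_i^2a_i$. Hence

$$\|x\|^2\|g_i-r_i\xi\|^2=\|g_i\|^2\|x\|^2-2\omega_i^2\langle a_i,x\rangle+\omega_i^2\|a_i\|^2\le f_i(x)^2.$$

By Lemma 3(i), the sum in (13) equals $-V(M)\xi$, which gives the equality. □

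For all facilities with $r_i=w$, the norms in (13) are unweighted distances to the single point $w\xi$. Section 2 can therefore be applied to them. We now check that the facilities with small positive multipliers are all of this kind. The threshold below is the usual one in sampling with probabilities proportional to size.

**Lemma 5.** *Let $s\ge\kappa+1$ be an integer, and suppose that more than $s$ of the $\lambda_i$ are positive. Then there is $\tau>0$ with*

$$\sum_{i\in M}\min\{1,\lambda_i/\tau\}=s-1. \tag{14}$$

*Define*

$$I=\{i:\lambda_i\ge\tau\},\qquad F=\{i:0<\lambda_i<\tau\},\qquad k=s-1-|I|,\qquad p_i=\lambda_i/\tau\quad(i\in F). \tag{15}$$

*Then the following hold:*

(i) *$\sum_{i\in F}p_i=k\ge1$, $|F|>k+1$ and $\tau\le\sigma/(s-1)$;*

(ii) *$r_i=w$ for every $i\in F$.*

**Proof.** The left-hand side of (14) is continuous in τ, exceeds $s$ for small τ, and tends to 0 as $\tau\to\infty$. Hence τ exists.

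(i) Equation (14) says that $\sum_{i\in F}p_i=k$, so $k\ge0$. Since $|I|+|F|>s$, we have $|F|>k+1$. In particular $F$ is nonempty, so the integer $k$ is positive. Also $s-1\le\sum_i\lambda_i/\tau=\sigma/\tau$.

(ii) By Lemma 3(iii), it suffices to show that $H\subseteq I$. We may assume $h\ge1$. By (14) and Lemma 3(ii) and (iv),

$$\kappa\le s-1\le h+\frac{\sigma-\sigma_h}{\tau}\le h+\frac{(\kappa-h)\alpha_h}{\tau}.$$

As $h<\kappa$, this gives $\tau\le\alpha_h$. By Lemma 3(iv), $\lambda_i\ge\tau$ for every $i\in H$. □

## 4. Algorithm based on the exchange potential

The following algorithm keeps the facilities with large multipliers and selects the others by exchanges.

**Algorithm 1.** Let an integer $s\in[\kappa+1,m]$, a tolerance $\delta\ge0$, and $\lambda_i,g_i$ as in Lemma 3 be given.

1. If at most $s$ of the $\lambda_i$ are positive, set $T=\emptyset$, return any $S\subseteq M$ of size $s$ containing their indices, and stop.
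2. Compute $\tau,I,F,k$ and $p_i$ from (14) and (15). Choose any $T\subseteq F$ with $|T|=k+1$.
3. While some exchange increases the potential $P(T)$ in (7) by more than $2\delta^2$, perform it.
4. Return $S=I\cup T$.

The algorithm terminates because $P$ increases strictly and there are finitely many sets $T$. Its output has exactly $s$ elements.

**Lemma 6.** *Let $S$ and $T$ be produced by Algorithm 1. There are $\nu_i\ge0$, $i\in S$, with $\sum_{i\in S}\nu_i\le\sigma J_s$ such that, for all $x\in\mathbb R^n$,*

$$V(M)\le\sum_{i\in S}\nu_if_i(x)+\delta\|x\|\sum_{j\in T}\nu_j \tag{16}$$

*and*

$$\sum_{i\in S}\nu_if_i(x)\le\Phi^S(x)+\sigma(J_s-1)f^S_{[s]}(x)\le J_s\Phi^S(x). \tag{17}$$

**Proof.** We construct ν satisfying (16) and

$$\sum_{i\in L}\nu_i\le\sigma_{|L|}\quad\text{for all }L\subsetneq S,\qquad\sum_{i\in S}\nu_i\le\sigma J_s. \tag{18}$$

By continuity, it is enough to verify (16) for $x\ne0$.

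Case 1: the algorithm stops in Step 1. Take $\nu_i=\lambda_i$. Then (16) follows from Lemma 4 and the triangle inequality, and (18) follows from Lemma 3(ii).

Case 2: the algorithm stops in Step 4. Then $T$ is δ-stable. With $\mu_j$ from Lemma 2, put

$$\nu_i=\lambda_i\quad(i\in I),\qquad\nu_j=\tau\mu_j\quad(j\in T).$$

Let $\xi=x/\|x\|^2$. By Lemma 4, Lemma 5(ii), and (8) at the point $w\xi$,

$$\begin{aligned}V(M)&\le\sum_{i\in I}\lambda_if_i(x)+\tau\|x\|\,\Big\|\sum_{i\in F}p_i(g_i-w\xi)\Big\|\\&\le\sum_{i\in I}\lambda_if_i(x)+\sum_{j\in T}\tau\mu_j\|x\|\big(\|g_j-w\xi\|+\delta\big)\\&\le\sum_{i\in S}\nu_if_i(x)+\delta\|x\|\sum_{j\in T}\nu_j.\end{aligned}$$

This is (16).

To prove (18), note that $\nu_i\ge\tau\ge\nu_j$ for $i\in I$ and $j\in T$. If $l\le|I|$, the sum of the $l$ largest entries of ν is therefore at most $\sigma_l$ by Lemma 3(ii). If $|I|\le l\le s-1$, that sum is at most

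$$\ell(l):=\sum_{i\in I}\lambda_i+\tau(l-|I|).$$

The function ℓ is affine, and

$$\ell(|I|)\le\sigma_{|I|},\qquad \ell(s-1)=\sum_{i\in I}\lambda_i+\tau k=\sigma=\sigma_{s-1},$$

where the last equality uses $s-1\ge\kappa$. Since $(\sigma_l)$ is concave, $\ell(l)\le\sigma_l$ on the whole range. Finally, Lemma 2, Lemma 5(i) and the monotonicity of γ in (10) give

$$\sum_{i\in S}\nu_i\le\sigma+\tau\gamma(k)\le\sigma+\frac{\sigma}{s-1}\gamma(s-1)=\sigma J_s.$$

Thus (18) holds in both cases.

It remains to derive (17). Fix $x$, and put $d_l=f^S_{[l]}(x)$. Order $S$ by decreasing $f_i(x)$ and sum by parts. By (18),

$$\sum_{i\in S}\nu_if_i(x)\le\sum_{l=1}^{s-1}\sigma_l(d_l-d_{l+1})+\sigma J_sd_s=\Phi^S(x)+\sigma(J_s-1)d_s.$$

The second inequality in (17) follows from $\sigma d_s\le\Phi^S(x)$. □

We can now prove the main result. It is stronger than (2), because the correction term involves only the *smallest* weighted distance to the chosen facilities.

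**Theorem 2.** *For every instance of (1) and every integer $s$ with $\kappa+1\le s\le m$, there is $S\subseteq M$ with $|S|=s$ such that*

$$V(M)\le\Phi^S(x)+\sigma(J_s-1)\min_{i\in S}f_i(x)\qquad\text{for all }x\in\mathbb R^n. \tag{19}$$

*In particular,*

$$\sqrt{1-\frac1s}\;V(M)\le V(S)\le V(M). \tag{20}$$

**Proof.** Run Algorithm 1 with $\delta=0$. Then (16) and (17) give (19), and also $V(M)\le J_s\Phi^S(x)$ for all $x$. Minimizing over $x$ gives the first inequality in (20). The second holds because $\Phi^S\le\Phi^M$. □

**Remark 1.** For the κ-centrum problem and $s=\kappa+1$, inequality (19) reads

$$V(M)\le f^S_{[1]}(x)+\cdots+f^S_{[\kappa]}(x)+\big(\sqrt{\kappa(\kappa+1)}-\kappa\big)f^S_{[\kappa+1]}(x).$$

The last coefficient is less than $1/2$, so $V(M)\le(1+\frac1{2\kappa})V(S)$. For example, one of the problems solved in [13] has $m=4000$, $n=3000$ and $\kappa=40$. Some 41 of its facilities, which lie in an affine space of dimension at most 40, determine its optimal value within $1.25\%$.

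A positive tolerance gives an explicit bound on the work in Algorithm 1. Let $\omega_{\min}$ and $\omega_{\max}$ be the smallest and largest weights.

**Theorem 3.** *Let $\varepsilon>0$ and $\delta=\varepsilon\omega_{\min}/2$. Given the data of Lemma 3, Algorithm 1 performs at most $8s^2(\omega_{\max}/\omega_{\min})^2\varepsilon^{-2}$ exchanges, each of which can be found in $O(smn)$ arithmetic operations. Its output satisfies*

$$V(S)\ge\Big(\sqrt{1-\frac1s}-\varepsilon\Big)V(M).$$

**Proof.** Since $\|g_i\|\le\omega_{\max}$, every set $T$ in Step 3 satisfies

$$-(2k+1)^2\omega_{\max}^2\le P(T)\le(k+1)\omega_{\max}^2.$$

This interval has length at most $4(k+1)^2\omega_{\max}^2\le4s^2\omega_{\max}^2$. Each exchange increases $P$ by more than $\varepsilon^2\omega_{\min}^2/2$, which gives the bound on their number. There are at most $sm$ candidate exchanges, and each can be tested in $O(n)$ operations once $W(T)$ is known.

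Let $x$ minimize $\Phi^S$. For $j\in T$ we have $r_j=w$, and so

$$\omega_{\min}\|x\|\le\omega_j\|x-a_j\|+\omega_j\|a_j\|=f_j(x)+w.$$

Multiply by $\nu_j$ and sum over $T$. By Lemma 6 and $\sigma w\le V(M)$,

$$\omega_{\min}\|x\|\sum_{j\in T}\nu_j\le J_sV(S)+J_s\sigma w\le2J_sV(M).$$

Now (16) and (17) give $V(M)\le J_sV(S)+\varepsilon J_sV(M)$. Dividing by $J_s$ completes the proof. □

We end this section by extending (20) to nonlinear criteria, such as the $\ell_p$-norm of the κ largest distances. A norm is called *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Corollary 1.** *Let $N$ be a symmetric norm on $\mathbb R^\kappa$, and put*

$$V_N(S)=\min_{x\in\mathbb R^n}N\big(f^S_{[1]}(x),\ldots,f^S_{[\kappa]}(x)\big).$$

*If $\kappa+1\le s\le m$, then $V_N(M)\le J_sV_N(S)$ for some $S\subseteq M$ with $|S|=s$.*

**Proof.** Let $\mathcal A$ be the compact convex set of nonnegative nonincreasing vectors in the unit ball of the dual norm. Indicate the dependence of (1) on α by a subscript. By symmetry and the rearrangement inequality,

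$$N\big(f^S_{[1]}(x),\ldots,f^S_{[\kappa]}(x)\big)=\max_{\alpha\in\mathcal A}\Phi^S_\alpha(x). \tag{21}$$

Projection onto the convex hull of the facilities increases none of the $f_i$, so $x$ may be restricted to this compact convex set. The function $\Phi^M_\alpha(x)$ is continuous, convex in $x$ and linear in α. The minimax theorem therefore gives $\alpha\in\mathcal A$ with $V_N(M)=V_\alpha(M)$. If $\alpha=0$, there is nothing to prove. Otherwise Theorem 2 and (21) give a set $S$ of size $s$ with $V_\alpha(M)\le J_sV_\alpha(S)\le J_sV_N(S)$. □

## 5. Extremal examples

As in the theorems of Jung and Henk, the regular simplex shows that the constant is optimal. It does so for each choice of the objective.

**Proposition 1.** *Fix κ, the coefficients $\alpha_l$ and $s\ge\kappa+1$. Then $J_s$ in (2) cannot be replaced by a smaller constant independent of $m$ and $n$, even for unit weights. The same holds in Corollary 1 for each fixed $N$.*

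**Proof.** Take $a_i=e_i\in\mathbb R^m$ and $\omega_i=1$, and let $|S|=t\ge1$. The function $\Phi^S$ is convex and invariant under permutations of the coordinates indexed by $S$. It therefore has a minimizer at which these coordinates are equal. At such a point the $t$ distances are equal. Their mean square is at least $1-1/t$, with equality at the centroid of $\{e_i:i\in S\}$. Hence

$$V(S)=\sigma_t\sqrt{1-1/t}. \tag{22}$$

For $|S|=s$, we obtain $V(M)/V(S)=J_s\sqrt{1-1/m}$, which tends to $J_s$ as $m\to\infty$.

The function in (21) is also convex and has the same symmetry. Thus $V_N(S)=N(1,\ldots,1)\sqrt{1-1/t}$ for $t\ge\kappa$, and the ratio is the same. □

**Corollary 2.** *Let $\varepsilon>0$ and $t=\lceil1/(2\varepsilon+\varepsilon^2)\rceil$. Every instance of (1) has an ε-core-set of size at most $\max\{\kappa,t\}+1$. If $t\ge\kappa$, no smaller bound holds for all $m$ and $n$.*

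**Proof.** Let $s=\max\{\kappa,t\}+1$. If $m\le s$, take $S=M$. Otherwise apply Theorem 2 and note that $J_s^2\le1+1/t\le(1+\varepsilon)^2$.

For the lower bound, $(t-1)(2\varepsilon+\varepsilon^2)<1$ implies $(1+\varepsilon)\sqrt{1-1/t}<1$. By (22), for large $m$ the simplex has no ε-core-set with at most $t$ elements. □

**Remark 2.** The assumption $s\ge\kappa+1$ cannot be weakened to $s\ge\kappa$. Consider the κ-centrum problem on the line with odd $\kappa\ge3$ and unit weights. Place κ facilities at $-1$ and κ facilities at $1$. Then $\Phi^M(x)=\kappa(1+|x|)$, so $V(M)=\kappa$. Any set $S$ of κ facilities has at most $(\kappa-1)/2$ of them at one of the two sites. Taking $x$ at the other site gives $V(S)\le\kappa-1$. Since $J_\kappa(\kappa-1)=\sqrt{\kappa(\kappa-1)}<\kappa$, inequality (2) fails for $s=\kappa$.

## 6. Conclusions

We have determined how well $s$ facilities can certify the optimal value of a weighted Euclidean κ-centrum problem in arbitrary dimension, for every $s\ge\kappa+1$. The answer is the Jung–Henk constant $\sqrt{s/(s-1)}$, and it is the same for every symmetric norm of the κ largest weighted distances. Given an optimal solution and its multipliers, a suitable subset can be extracted by exchanges. We have not determined the best constant in a fixed dimension $n$, nor the subset size needed when the minimizer of the subproblem must itself be a nearly optimal location.
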